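# A Sharp Complexity Threshold for Endemic Equilibria of a Homogeneous SIS Model with Polar Opinions on Reciprocal Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The networked SIS model with polar opinion dynamics of Xu, Masada and Ishii comes with a response algorithm that finds an endemic equilibrium by a general Brouwer fixed-point solver. This paper asks when such generality is unavoidable. We consider communities with common parameters and measure behavioral feedback by the gain $\gamma=\delta/\delta_{\min}-\beta_{\min}/\beta>0$. Suppose that physical contacts are symmetric, social weights are doubly stochastic, $\beta\le4\beta_{\min}$, and the disease can invade. Then the endemic equilibrium is unique for $\gamma\le9+6\sqrt3$. For each fixed gain below this value, it can be computed within $\varepsilon$ in time polynomial in the input length, $1/\delta_{\min}$ and $\log(1/\varepsilon)$. For each larger gain, uniqueness can fail, and approximating an endemic equilibrium within any fixed $\varepsilon<1/2$ is PPAD-hard. If either network condition is dropped, hardness holds at every positive gain. In the hard instances, communities give a small constant weight to their own infection data.

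## I. Introduction

Above its epidemic threshold, the classical networked SIS model has exactly one endemic equilibrium [1]. Its susceptible fractions form the least fixed point of a probabilistic polynomial system, so they can be computed to any precision in polynomial time [2].

Many recent models let the rates depend on awareness or opinions [3]–[6]. Xu, Masada and Ishii [7] couple SIS spreading to the polar dynamics of [8], in which alarmed communities are harder to persuade. For severe epidemics, their Algorithm 1 allocates medical resources according to an endemic equilibrium, to be found with an algorithm for Brouwer fixed points. General Brouwer problems are PPAD-hard [9]. We therefore ask whether opinions really turn an easy equilibrium problem into one of this difficulty. To our knowledge, this question has not been considered for epidemic–opinion models, where the literature concerns existence, stability and control.

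The closest complexity results come from other fields. Equilibria of public goods games, which have inhibitory interactions, are PPAD-hard on directed networks [10]. Sharp transitions to PPAD-hardness were recently found for performative prediction [11] and for network Cournot competition [12]. The latter work also uses relays to amplify an influence in one direction.

We make three contributions, all for communities with common parameters. First, for symmetric contacts, doubly stochastic social weights and $\beta\le4\beta_{\min}$, we prove uniqueness up to the gain $9+6\sqrt3\approx19.39$. Below this gain we give an algorithm polynomial in the input length, $1/\delta_{\min}$ and the number of digits. Second, we show that this constant is sharp. Above it, improving on the trivial estimate $1/2$ by any constant is PPAD-hard. Third, we show that the threshold falls to zero if either network condition is removed.

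Our cubic test function is adapted from work of He and Ni on competition–diffusion systems [13]. The constant in Lemma 2 appears in the study of the numerical index of $\ell_p$ spaces [14]. The algorithm follows the pattern of short-step interior-point methods [15].

Section II states the model and the problem. Section III contains the results and proofs, Section IV gives examples, and Section V concludes.

*Notation:* We write $[a]_+=\max\{a,0\}$, $\mathbf 1$ for the all-one vector, $\rho(\cdot)$ for the spectral radius, and $\circ$ for the entrywise product. Vector inequalities are entrywise.

## II. Preliminaries and Problem Formulation

### A. Coupled SIS-Opinion Model

Community $i\in\{1,\dots,n\}$ has an infected fraction $x_i\in[0,1]$ and an opinion $z_i\in[0,1]$. Let $A\ge0$ be the physical adjacency matrix, $W$ the row-stochastic social matrix, and $\bar L=I-W$. With common parameters, the model of [7] is

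$$x_i^+=x_i-\big(\delta_{\min}+(\delta-\delta_{\min})z_i\big)x_i+(1-x_i)\big(\beta-(\beta-\beta_{\min})z_i\big)(Ax)_i,\tag{1}$$

$$z_i^+=\theta x_i+(1-\theta)\big(z_i-(1-z_i)(\bar Lz)_i\big).\tag{2}$$

**Assumption 1.** We have $0<\delta_{\min}\le\delta\le1$, $0<\beta_{\min}\le\beta$, $\beta\|A\|_\infty\le1$ and $0<\theta<1$. Both $A$ and $W$ are irreducible, and $W$ has a positive diagonal.

An equilibrium with $x\ne0$ is *endemic*. It lies in $(0,1)^{2n}$ [7, Prop. 1]. Define

$$\kappa=\frac{\delta}{\delta_{\min}}-1,\quad \mu=1-\frac{\beta_{\min}}\beta,\quad h(z)=\frac{1+\kappa z}{1-\mu z},\quad N=\frac{\beta A}{\delta_{\min}},\quad q=\frac\theta{1-\theta}.$$

The reproduction numbers of [7] satisfy $R^z_{\max}>1$ if and only if $\rho(N)>1$, and $R^z_{\min}>1$ if and only if $\rho(N)>h(1)$.

**Definition 1.** The *gain* is $\gamma=h'(0)=\kappa+\mu$, and the *critical gain* is $\gamma_c=9+6\sqrt3$. The networks are *reciprocal* if $A$ is symmetric and $W$ is doubly stochastic.

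### B. The Pure-Circuit Problem

A Pure-Circuit instance consists of nodes and gates. Each gate involves distinct nodes, and each node is the output of exactly one gate. A solution assigns a value in $\{0,1,\bot\}$ to every node, subject to the following rules.

- A NOT gate (one input) or NOR gate (two inputs) outputs $1$ if all inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete, even if each node is the input of exactly one gate [16, Cor. 2.3].

### C. Problem of Interest

Fix rational $\kappa\ge0$ and $\mu\in[0,1)$ with $\gamma>0$. The problem $\varepsilon$-ENDEMIC is the following. Given rational model data with these values of $\kappa,\mu$ and with $R^z_{\max}>1$, find $\hat x$ such that $\|\hat x-x^*\|_\infty\le\varepsilon$ for some endemic equilibrium $(x^*,z^*)$. For $\varepsilon=1/2$, the answer $\hat x=\mathbf 1/2$ is always valid.

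## III. Main Results

### A. Equilibrium Equations

For $b\ge0$, put

$$V_i=\frac{h(z_i)}{1-x_i},\qquad U_i=\frac{1-x_i}{1-z_i},$$

$$\Phi_b(x,z)=\big(V\circ x-Nx-b,\ \ U-\mathbf 1+q^{-1}\bar Lz\big).\tag{3}$$

The endemic equilibria are exactly the zeros of $\Phi_0$ in $(0,1)^{2n}$. They depend only on $\kappa,\mu,N,W,q$. Given these data, the rate bounds in Assumption 1 are met by taking $\delta_{\min}$ small.

**Lemma 1.** *Let $N\ge0$, let $W$ be row-stochastic, and let $b>0$. Then $\Phi_b$ has a zero in $(0,1)^{2n}$, and every such zero satisfies*

$$\frac{b_i}{h(1)}\le\frac{x_i}{1-x_i}\le\|N\|_\infty+b_i,\qquad \min_jx_j\le z_i\le\max_jx_j.\tag{4}$$

*If $\rho(N)>1$, every limit point of such zeros as $b\to0$ is an endemic equilibrium.*

*Proof.* The zeros are the fixed points of the map $T_b$ that updates $z$ by (2) and sends $x_i$ to
$$\frac{(Nx+b)_i}{h(z_i)+(Nx+b)_i}.$$
The last factor in (2) equals $z_i^2+(1-z_i)(Wz)_i$, a convex combination of entries of $z$. Hence $T_b$ maps $[0,1]^{2n}$ into itself, and its fixed points satisfy (4). Brouwer's theorem gives a fixed point.

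Since $Nx\le V\circ x$ and $x>0$, we have $\max_iV_i\ge\rho(N)$. A limit point with $x=0$ would have $z=0$ and $V=\mathbf 1$, which is impossible if $\rho(N)>1$. ∎

### B. Uniqueness on Reciprocal Networks

The critical gain comes from a scalar inequality.

**Lemma 2.** *For $u>0$, we have $\gamma_cu^2(1-u)^2\le(1+u^3)^2$, with equality at some $u\in(0,1)$. Consequently, for all real $P,Q$,*

$$\sqrt{\gamma_c}\,\big||P|PQ-|Q|QP\big|\le|P|^3+|Q|^3.\tag{5}$$

*Proof.* With $v=u+1/u$,

$$\frac{(1+u^3)^2-\gamma_cu^2(1-u)^2}{u^3}=v^3-3v+2-\gamma_c(v-2)=(v-1-\sqrt3)^2(v+2+2\sqrt3).$$

For (5) with $PQ\neq0$, take $u=|Q/P|$. ∎

For a single community, let $\dot V,\dot U$ be the derivatives of $V,U$ in the direction $(\dot x,\dot z)$. Set $\gamma_1=\max\{\gamma,19\}$, $\lambda=\gamma\sqrt{\gamma_1}$, and

$$E=|\dot x|\dot x\,\dot V+\lambda|\dot z|\dot z\,\dot U.$$

**Lemma 3.** *Let $\mu\le3/4$, $0<\gamma\le\gamma_c$ and $x,z\in(0,1)$. Then $E>0$ whenever $(\dot x,\dot z)\ne0$. If $\gamma<\gamma_c$, there is $c_0>0$, depending only on $\gamma$, such that*
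$$E\ge c_0(1-x)(1-z)\big(|\dot x|^3+|\dot z|^3\big).$$

*Proof.* Write $X=\dot x/(1-x)$, $Z=\dot z/(1-z)$ and $\tau=(1-\mu z)^{-2}\in[1,16]$. Since $h'=\gamma\tau$,

$$\frac{E}{(1-x)(1-z)}=\frac{h(z)}{1-z}|X|^3+\gamma\tau|X|XZ+\lambda|Z|Z(Z-X).\tag{6}$$

Let $\omega=\gamma/\gamma_1\le1$. Then $1+\kappa z=1-\mu z+\gamma z\ge\omega(1+18z)$. The function $(1+18z)(1-3z/4)^2$ is log-concave on $[0,1]$, with endpoint values $1$ and $19/16$, so it exceeds $1$ on $(0,1]$. Together with $1-\mu z\ge1-z$, this gives

$$\frac{h(z)}{1-z}>\omega\tau^2.\tag{7}$$

Put $P=\tau X$ and $Q=\sqrt{\gamma_1}Z$. By (7) and (5), the right side of (6) is at least

$$\frac\omega\tau\Big(|P|^3+|Q|^3+\sqrt{\gamma_1}\big(|P|PQ-|Q|QP\big)\Big)\ge\frac\omega\tau\Big(1-\sqrt{\gamma_1/\gamma_c}\Big)\big(|P|^3+|Q|^3\big).$$

This proves both claims for $\gamma<\gamma_c$. For $\gamma=\gamma_c$, positivity follows from the strictness of (7) if $X\ne0$, and directly from (6) if $X=0$. ∎

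**Lemma 4.** *Let $N\ge0$ be symmetric, $W$ doubly stochastic, and $b\ge0$. Let $J$ be the Jacobian of $\Phi_b$ at a zero in $(0,1)^{2n}$. If $J(\dot x,\dot z)=(\varphi,\psi)$ and $\xi_i=\dot x_i/x_i$, then*

$$\sum_i\big(E_i+b_ix_i|\xi_i|^3\big)\le\sum_i\big(x_i\xi_i^2|\varphi_i|+\lambda\dot z_i^2|\psi_i|\big).\tag{8}$$

*Proof.* Using $V_ix_i=(Nx)_i+b_i$, the linearized equations become

$$x_i\dot V_i+\sum_jN_{ij}x_j(\xi_i-\xi_j)+b_i\xi_i=\varphi_i,\qquad \dot U_i+q^{-1}(\bar L\dot z)_i=\psi_i.\tag{9}$$

Multiply them by $x_i|\xi_i|\xi_i$ and $\lambda|\dot z_i|\dot z_i$, respectively, and sum. By symmetry, the terms containing $N$ add up to

$$\tfrac12\sum_{i,j}N_{ij}x_ix_j(\xi_i-\xi_j)\big(|\xi_i|\xi_i-|\xi_j|\xi_j\big)\ge0.$$

The terms containing $\bar L$ also have a nonnegative sum, because $W$ is doubly stochastic and $\dot z_i^2|\dot z_j|\le\frac23|\dot z_i|^3+\frac13|\dot z_j|^3$. ∎

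**Theorem 1.** *Suppose that the networks are reciprocal, $\beta\le4\beta_{\min}$, $0<\gamma\le\gamma_c$ and $R^z_{\max}>1$. Then (1)–(2) has exactly one endemic equilibrium.*

*Proof.* Existence follows from Lemma 1. By Lemmas 3 and 4, every zero of $\Phi_b$ in $(0,1)^{2n}$ is nondegenerate, for every $b\ge0$.

Fix $b>0$ and replace $(N,W)$ by $(\alpha N,\alpha W+(1-\alpha)I)$, where $\alpha\in[0,1]$. The zeros remain nondegenerate and, by (4), stay in a compact subset of $(0,1)^{2n}$. Their number is therefore independent of $\alpha$. At $\alpha=0$ the equations read $z_i=x_i$ and $h(x_i)x_i/(1-x_i)=b_i$, so this number is one.

By the implicit function theorem, two endemic equilibria would continue to two zeros of $\Phi_b$ for small $b>0$. This is impossible. ∎

### C. Computation Below the Critical Gain

Estimate (8) also controls the conditioning of (3), even when some infection levels are extremely small.

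**Theorem 2.** *Fix $\kappa,\mu$ with $\mu\le3/4$ and $0<\gamma<\gamma_c$. On reciprocal networks, $\varepsilon$-ENDEMIC can be solved in time polynomial in the input length, $\log(1/\varepsilon)$ and $\|N\|_\infty$, where $\|N\|_\infty\le1/\delta_{\min}$.*

*Proof.* Throughout, $K$ denotes a bound polynomial in $n$ and $\|N\|_\infty$, enlarged finitely many times. Put

$$c=1-\frac1{2+\|N\|_\infty},\qquad b^0=c\Big(\frac{h(c)}{1-c}\mathbf 1-N\mathbf 1\Big)\ge\mathbf 1.$$

For $t\in(0,1]$, let $s(t)=(x,z)$ be the unique zero of $\Phi_{t^2b^0}$ in $(0,1)^{2n}$. This path is smooth, and $s(1)=(c\mathbf 1,c\mathbf 1)$. By (4), $x_i\ge t^2/K$ and $1-x_i,1-z_i\ge1/K$. At $s(t)$, we measure displacements and residuals by

$$\|(\dot x,\dot z)\|_t=\max_i\Big\{\frac{|\dot x_i|}{\min\{x_i,t\}},\frac{|\dot z_i|}t\Big\},\qquad \|(\varphi,\psi)\|'_t=\max_i\Big\{\frac{|\varphi_i|}{t(x_i+t)},\frac{|\psi_i|}t\Big\}.$$

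*Step 1: $\|J^{-1}\|\le K$ in these norms.* Let $\|(\varphi,\psi)\|_t'\le1$ and $m=\|(\dot x,\dot z)\|_\infty$. Insert
$$t^2x_i\xi_i^2\le t^2x_i|\xi_i|^3+t^2|\dot x_i|$$
into (8). Lemma 3 gives $m^3\le K(tm^2+t^2m)$, and hence $m\le Kt$.

Now choose $i$ maximizing $|\xi_i|$. If $x_i\ge t$, then $|\xi_i|\le K$. Otherwise, the sum over $j$ in (9) is zero or has the sign of $\xi_i$, so
$$t^2|\xi_i|\le|\varphi_i|+x_i|\dot V_i|\le Kt^2.$$

*Step 2: The Jacobian is $K$-Lipschitz on the ball of radius $1/K$ about $s(t)$.* Only $V_ix_i$ and $U_i$ are nonlinear. Their second partial derivatives are at most $K$ in absolute value, and $|\partial^2_{z_i}(V_ix_i)|\le Kx_i$. On two unit directions, their second derivatives are therefore bounded by $Ktx_i$ and $Kt^2$, respectively.

*Step 3: Following the path.* We have $Js'(t)=(2tb^0,0)$, so $\|s'(t)\|_t\le K/t$. In particular, $|d\log x_i/d\log t|\le K$ and $\|s'(t)\|_\infty\le K$. By Lemma 1, $s(t)$ is within $Kt$ of the endemic equilibrium.

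Fix an integer $K\ge1$ for which all these bounds hold. By Steps 1 and 2, a Newton step reduces an error $e\le1/(2K^2)$ to at most $K^2e^2$. Let $r_0=1/(18K^2)$ and $t'=(1-1/(200K^3))t$. The displacement norms on $[t',t]$ agree within a factor of two, and $\|s(t)-s(t')\|_{t'}\le r_0$.

Thus an error $r_0$ at $t$ is an error of at most $3r_0$ at $t'$. One Newton step reduces it to $r_0/2$. Rounding to $O(\log(K/t'))$ bits adds at most $r_0/2$. Algorithm 1 therefore returns an $\varepsilon$-approximation after $O(K^3\log(K/\varepsilon))$ rational linear solves of polynomial size. ∎

**Algorithm 1** (Computation of the endemic equilibrium)

1. Set $t=1$ and $\hat s=(c\mathbf 1,c\mathbf 1)$.
2. While $t>\varepsilon/(2K)$, multiply $t$ by $1-1/(200K^3)$, apply one Newton step for $\Phi_{t^2b^0}$ to $\hat s$, and round.
3. Return $\hat s$.

### D. Networks of Nearly Critical Clusters

We treat three cases at once, without the restriction $\mu\le3/4$:

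- **(i)** $\gamma>\gamma_c$, with $A$ and $W$ both symmetric;
- **(ii)** $\gamma>0$, with $A$ symmetric;
- **(iii)** $\gamma>0$, with $W$ symmetric.

The building block is a *cluster* of $n_S$ communities called *speakers* and $n_L$ called *listeners*. It has rational parameters $a>0$ and $p,\nu\in(0,1)$, chosen so that

$$\gamma(1-\nu)\big(pa-(1-p)\big)>1+\nu a.\tag{10}$$

In case (i), take $a=u^2$, $\nu=u$, $p=1/(1+u^3)$ and $n_S/n_L=u^{-3}$. Then (10) reads $\gamma u^2(1-u)^2>(1+u^3)^2$, which holds for some rational $u\in(0,1)$ by Lemma 2.

In the other cases, take $p=1/2$ and $\nu=1/a$ with $a$ large. Set $n_S/n_L=a^{-3}$ in case (ii) and $n_S=n_L$ in case (iii).

Define

$$D=1+\nu a+\gamma(1-p+\nu pa),\qquad F=\gamma pa,\qquad G=\gamma\nu(1-p).$$

Then

$$\Lambda:=\frac{F+G}D>1,\qquad F>G,\qquad 2\sqrt{FG}<D.\tag{11}$$

The first inequality is (10). The second holds because (10) forces $pa>1-p$. The third follows from the arithmetic–geometric mean inequality.

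A *wiring* is a set of clusters $c$ with biases $r_c\in[0,1+\Lambda]$ and links $c\to d$ of rational weights $m_{cd}$. At each cluster, the total incoming and total outgoing weights are each at most one. Given a small $\sigma>0$ and a constant $C_0$, we turn a wiring into a model instance.

1. *Physical blocks.* A speaker has $v_i=a$ and $\nu_i=\nu/((1+\nu)n_S)$. A listener has $v_i=1$ and $\nu_i=1/((1+\nu)n_L)$. Inside cluster $c$, set
$$N_{ij}=(1+\sigma\rho_c)\,v_i\nu_j/v_j,\qquad \rho_c=Dr_c/(1+\nu).$$

2. *Social groups.* A link $c\to d$ forms a group from a fraction $m_{cd}$ of the speakers of $c$ and the same fraction of the listeners of $d$. Groups are disjoint. The leftover speakers of a cluster, and separately its leftover listeners, form groups completed to the ratio $n_S:n_L$ by new *silent* communities. In each group, set $w_{ij}=\pi_j$, where $\pi$ spreads mass $p$ evenly over the speakers and $1-p$ evenly over the listeners.

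3. *Detectors.* A cluster may have one detector. This is a new community $o$ with $N_{oi}=N_{io}=C_0/(\sigma n_L)$ for each listener $i$ of the cluster. We take $n_L\ge C_0\sigma^{-4}$, such that all the numbers of communities above are integers.

4. *Hot spot.* Add one community with $N_{ii}=2h(1)$. It and each detector form singleton social groups.

5. *Connectivity.* Let $\Pi$ be the symmetric random-walk matrix of a cycle through all communities. Replace $N$ by $N+\sigma^3\Pi$ and $W$ by $(1-\sigma^3)W+\sigma^3\Pi$. Set $q=\sigma$.

The matrix $N$ is symmetric if $n_S/n_L=\nu/a^2$, and $W$ is symmetric if $n_S/n_L=p/(1-p)$. Each case thus has its required symmetry. The hot spot ensures $R^z_{\min}>1$.

Define the *level* of cluster $c$ by $y_c=\sigma^{-1}\sum_{j\in c}\nu_jx_j/v_j$.

**Lemma 5.** *For every $\zeta>0$ and all sufficiently small $\sigma$, every endemic equilibrium satisfies*

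$$\Big|\,y_c-\Big[r_c-\frac FD\sum_dm_{dc}y_d-\frac GD\sum_dm_{cd}y_d\Big]_+\Big|\le\zeta\tag{12}$$

*for all $c$. A detector $o$ of $c$ satisfies $(Nx)_o=C_0y_c+O(\sigma)$. The bounds are uniform over wirings and cluster sizes.*

*Proof.* For $i\in c$, the first equation in (3) reads

$$V_ix_i=(1+\sigma\rho_c)\sigma v_iy_c+e_i,\qquad0\le e_i\le2\sigma^3.\tag{13}$$

Define $S_c$ by $\sigma S_c=1-(1+\sigma\rho_c)\sum_{i\in c}\nu_i/V_i$. Multiplying (13) by $\nu_i/(v_iV_i)$ and summing gives

$$0\le y_cS_c=O(\sigma).\tag{14}$$

Since $1/V_i\le1-x_i$ and $\sum_{i\in c}\nu_i=1$, we have $S_c\ge\min\{1,a\}y_c-\rho_c$. Hence $y_c=O(1)$, and (13) gives $x_i=O(\sigma)$. Silent communities have $x_i\le\sigma^3$.

In a group of speakers and listeners, let $\bar z=\sum_j\pi_jz_j$. The second equation in (3) gives

$$\sigma\frac{z_i-x_i}{1-z_i}=\bar z-z_i+O(\sigma^3).\tag{15}$$

At the largest opinion in the group, (15) yields $z_i\le x_i+O(\sigma^2)$. All opinions in the group are therefore $O(\sigma)$, and (15) gives $z_i=\bar z+O(\sigma^2)$. Averaging (15) with the weights $\pi$ gives $\bar z=\sum_j\pi_jx_j+O(\sigma^2)$.

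For $i\in c$, it follows that $1/V_i=1-x_i-\gamma z_i+O(\sigma^2)$ and $x_i=\sigma v_iy_c+O(\sigma^2)$. The latter proves the claim about detectors. Opinions in the group of $c\to d$ equal
$$\sigma\big(pay_c+(1-p)y_d\big)+O(\sigma^2).$$
The same formula holds for leftover groups, with level zero for the silent side. Substitution gives

$$(1+\nu)S_c=D(y_c-r_c)+F\sum_dm_{dc}y_d+G\sum_dm_{cd}y_d+O(\sigma).$$

Since $y_c>0$, (14) implies $0\le\min\{y_c,(1+\nu)S_c/D\}=O(\sqrt\sigma)$. The identity $y-[r]_+=\min\{y,y-r\}$ now gives (12). ∎

The physical weights in this construction can be removed.

**Lemma 6.** *Each rational instance above can be converted into one whose matrix $A$ has entries in $\{0,1\}$. The conversion preserves Assumption 1, the symmetries and $R^z_{\min}>1$. The new endemic equilibria are exactly the old ones, with each coordinate repeated.*

*Proof.* Choose an integer $k_1$ such that all $k_1N_{ij}$ are even integers, and an integer $k_2>\max k_1N_{ij}$. Replace $i$ by copies $(i,l)$, $l\in\mathbb Z_{k_2}$. Let $(j,l')$ be a physical neighbor of $(i,l)$ when $l'-l\in\{\pm1,\dots,\pm k_1N_{ij}/2\}$. Set $N'=A'/k_1$ and $W'=W\otimes\mathbf 1\mathbf 1^\top/k_2$.

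The copies of the hot spot are connected to each other, so $A'$ is irreducible. Symmetries are preserved, $\rho(N')=\rho(N)$, and old equilibria lift to new ones.

Consider a new endemic equilibrium. By (3), the quantity $q(1-x)/(1-z)+z$ is constant on the copies of $i$. Among these copies, $z$ and $V$ are therefore strictly increasing functions of $x$. Let $x',V'$ be obtained by the shift $l\mapsto l+1$. Suppose that $\alpha=\max_jx_j/x'_j>1$ is attained at $j$. Then

$$V_jx_j=(N'x)_j\le\alpha(N'x')_j=V'_jx_j,$$

which contradicts $x_j>x_j'$. Hence $x\le x'$. The two vectors have equal sums, so $x=x'$. ∎

### E. Multiplicity and Hardness

We first show that Theorem 1 is sharp.

**Proposition 1.** *In each of the cases (i)–(iii), some instance with $R^z_{\min}>1$ has at least two endemic equilibria.*

*Proof.* Take two clusters with $m_{12}=m_{21}=1$ and $r_1=r_2=1$. Let $\alpha=(\Lambda-1)/(3\Lambda^2)$ and $\zeta<\alpha$.

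Temporarily let $r_2\in[0,1]$ depend continuously on the state, with $r_2=1$ for $y_2\le\alpha$ and $r_2=0$ for $y_2\ge2\alpha$. The resulting map $T_0$ preserves the compact convex set on which the hot spot has $x_i\ge1/2$. It therefore has an endemic fixed point, to which Lemma 5 applies.

If $y_2\ge2\alpha$, then $r_2=0$ and $y_2\le\zeta$, a contradiction. Hence $y_1\ge1-2\Lambda\alpha-\zeta\ge1/\Lambda$. This gives $y_2\le\zeta$, and so $r_2=1$. The fixed point is thus an equilibrium of the original instance, with $y_1>y_2$. Exchanging the roles of the clusters gives another. ∎

**Remark 1.** Theorem 2 of [7] asserts that $x^*$ attracts all nonzero infection states whenever $\beta Ax^*\le x^*$. For small $\delta_{\min}$, both equilibria above satisfy this condition, so that assertion needs further hypotheses. Its proof uses the equilibrium identity with $z(k)$ in place of $z^*$. We do not rely on it.

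Every link acts in both directions, and $\Lambda$ may exceed one only slightly. Long chains overcome both difficulties. Fix a small rational $\eta\le1/5$ and an odd integer $M\ge3$, and put
$$f=(1-4\eta)F/D,\qquad g=(1-4\eta)G/D.$$

An *inverter with threshold* $t\in[0,1]$ is a chain of clusters $1\to2\to\dots\to2M$ with link weights $1-4\eta$. Its biases are

$$r_1=1+g+\eta tF/D,\qquad r_l=1+f+g\quad(l\ge2).$$

Its output is $y_M$. One inverter feeds another through a link of weight $\eta$ from its cluster $M$ to the other's cluster $1$. Each inverter has at most two inputs and feeds at most four inverters.

**Lemma 7.** *There are $\eta$ and $M$ such that, for all sufficiently small $\zeta$, every nonnegative solution of (12) for a network of inverters has the following property. If $I$ is the sum of the inputs of an inverter, then*

$$I\ge t+\tfrac1{20}\ \Rightarrow\ y_M\le\zeta,\qquad I\le t-\tfrac1{20}\ \Rightarrow\ y_M\ge1.$$

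*Proof.* Set $y_0=1+\eta(I-t)/(1-4\eta)$ and $y_{2M+1}=0$. For $1\le l\le2M$, (12) becomes

$$\big|y_l-[1+f+g-fy_{l-1}-gy_{l+1}-b_l]_+\big|\le\zeta.\tag{16}$$

Here $b_l=0$ for $l\ne M$. All levels are at most $1+\Lambda+\zeta$, so $0\le b_M\le C_1\eta$. The constants $C_1,C_2$ in this proof depend only on $D,F,G$.

Suppose that $|I-t|\ge1/20$, and put $d_l=\operatorname{sgn}(I-t)(-1)^l(y_l-1)$. Then $d_0\ge\eta/20$ and $d_{2M+1}\ge-1$. For either parity of $l$, (16) implies

$$d_l\ge\min\{fd_{l-1}+gd_{l+1},1\}-\zeta-b_l.$$

For small $\eta$ we have $f+g>1$. Choose $\lambda_0>1$ with $f/\lambda_0+g\ge1$. The sequence $\underline d_l=\min\{1,\lambda_0^l\eta/20\}$ then satisfies $\underline d_l\le\min\{f\underline d_{l-1}+g\underline d_{l+1},1\}$. Hence $e_l=[\underline d_l-d_l]_+$ obeys

$$e_l\le fe_{l-1}+ge_{l+1}+\zeta+b_l,\qquad e_0=0,\qquad e_{2M+1}\le2.$$

Let $\chi=\sqrt{F/G}>1$ and $e_*=\max_{1\le l\le2M}\chi^{M-l}e_l$. Since $f/\chi=g\chi\le\sqrt{FG}/D<1/2$,

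$$e_*\le\frac{2\sqrt{FG}}De_*+\chi^{-M}+\chi^M\zeta+C_1\eta.$$

By (11), $e_{M\pm1}\le\alpha:=C_2(\eta+\chi^{-M}+\chi^M\zeta)$. Choose first $\eta$ small, then $M$ large, and then $\zeta$ small, so that

$$\underline d_{M-1}=1,\qquad(1-\alpha)(f+g)\ge1,\qquad C_1\eta+\zeta\le1.$$

The indices $M\pm1$ are even. If $I>t$, then $y_{M\pm1}\ge2-\alpha$, and (16) gives $y_M\le\zeta$. If $I<t$, then $y_{M\pm1}\le\alpha$, and (16) gives $y_M\ge1$. ∎

**Theorem 3.** *Fix $\kappa,\mu$ and $\varepsilon\in(0,1/2)$. In each of the cases (i)–(iii), $\varepsilon$-ENDEMIC is PPAD-hard. This holds even when $R^z_{\min}>1$, $A$ has entries in $\{0,1\}$, both graphs have bounded degree, and $\theta$ and all rates are suitable constants depending only on $\kappa,\mu,\varepsilon$.*

*Proof.* Given a Pure-Circuit instance, represent each node $u$ by the output $Y_u$ of an inverter.

- A NOT or NOR gate is one inverter with threshold $0.5$.
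- The two outputs of a PURIFY gate come from inverters with thresholds $0.4$ and $0.6$, each followed by an inverter with threshold $0.5$.
- Each $Y_u$ also feeds a *low test* and a *high test*. These are inverters with thresholds $0.1$ and $0.9$ whose output clusters carry detectors.

Each node enters one gate, so no inverter feeds more than four others.

A detector satisfies $x_o/(1-x_o)=(C_0y_M+O(\sigma))/h(z_o)$, where $1\le h(z_o)\le h(1)$. Choose $C_0$ large, then $\zeta\le1/20$ small, and then $\sigma$ small, all rational. We can thus ensure that $y_M\ge1$ implies $x_o>1/2+\varepsilon$, and that $y_M\le\zeta$ implies $x_o<1/2-\varepsilon$.

Let $\hat x$ solve $\varepsilon$-ENDEMIC. Assign $0$ to $u$ if its low detector has $\hat x_o>1/2$. Assign $1$ if its high detector has $\hat x_o<1/2$. Otherwise assign $\bot$. At an equilibrium approximated by $\hat x$, Lemmas 5 and 7 give

$$Y_u\le0.05\ \Rightarrow\ u\text{ gets }0\ \Rightarrow\ Y_u<0.15,$$
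$$Y_u\ge0.95\ \Rightarrow\ u\text{ gets }1\ \Rightarrow\ Y_u>0.85.$$

In particular, the assignment is well defined.

If all inputs of a NOT or NOR gate get $0$, their levels sum to less than $0.3$, and the output gets $1$. If some input gets $1$, the sum exceeds $0.85$, and the output gets $0$.

For a PURIFY gate, the input level lies outside at least one of $(0.35,0.45)$ and $(0.55,0.65)$. The corresponding output gets $0$ or $1$. If the input gets $0$ or $1$, both outputs copy it. The assignment therefore solves the circuit.

All constants are independent of the circuit, and the matrix entries come from a fixed finite set. After Lemma 6 is applied, the number of communities is linear in the circuit size and the degrees are bounded. ∎

### F. Discussion on Epidemic Responses

The hard instances have $R^z_{\min}>1$, so they lie in the branch where the response algorithm of [7] calls a Brouwer solver. Unless PPAD problems are solvable in polynomial time, that step has no efficient general implementation, however weak the behavioral feedback. Under the hypotheses of Theorem 2, Algorithm 1 can replace it.

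The threshold is sharp over all networks and all $\theta\in(0,1)$. Our hard instances use a small $\theta$, so a prescribed $\theta$ may tolerate a larger gain. We make no claim about the complexity at $\gamma=\gamma_c$ or about the stability of the unique equilibrium.

## IV. Examples

First consider reciprocal networks with $\gamma=21$, and take $u=1/2$. Each cluster has eight speakers per listener, and
$$(D,F,G)=\tfrac1{24}(139,112,28).$$
Thus $\Lambda=140/139$. The chain recursion $Dd_l=Fd_{l-1}+Gd_{l+1}$ has characteristic roots of about $1.012$ and $3.952$. A signal gains only $1.2\%$ per cluster as it moves forward, while a disturbance moving backward shrinks almost fourfold per cluster. This difference is what Lemma 7 exploits.

Next let $\beta=\beta_{\min}$ and $\delta=1.1\,\delta_{\min}$, so that $\gamma=0.1$. On reciprocal networks, Theorems 1 and 2 apply. In cases (ii) and (iii), the choice $a=50$ gives $(D,F,G)=(2.1,\,2.5,\,0.001)$, which satisfies (11). Without reciprocity, a ten percent effect of opinion on recovery already makes the problem PPAD-hard.

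## V. Conclusion

For homogeneous communities on reciprocal networks with $\beta\le4\beta_{\min}$, the gain $9+6\sqrt3$ separates guaranteed uniqueness and efficient computation from possible multiplicity and PPAD-hardness. Without reciprocity, the problem is hard at every positive gain. It remains open to find the threshold for a prescribed $\theta$, for heterogeneous responses, and for larger ratios $\beta/\beta_{\min}$.
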